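# Cooperative Filtering without Time Stamps: Minimax Regret and Model-Free Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent predicts its own output in a locally detectable, non-explosive linear Gaussian system, helped by packets from an external sensor. The packets may be lost, repeated, reordered and delayed by up to $D$ steps, and they carry no time stamps. We study expected regret against the Kalman predictor that knows both the model and the stamps. Whenever the external sensor is useful, the minimax regret for a known model has one of exactly four orders: $N$, $\sqrt N$, $\log N$ or $1$. A rank formula in the unit-circle modes decides which. A model-free predictor that knows bounds on the dimension, delay and noise level pays only an additional $O(\log^2N)$. A second model-free algorithm takes polylogarithmic time per step. On noise-independent schedules without long silences, it is optimal up to polylogarithmic factors for every number of delay changes. For unbounded noise-independent delays, with at most one packet per step, we determine the minimax regret up to polylogarithmic factors. It can then depend on Diophantine properties of the eigenvalues.

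## 1 Introduction

When measurements cross a network with time stamps, delays and losses do not change the form of the optimal predictor. The receiver puts each packet in its place and runs a time-varying Kalman filter [1, 2]. Qian and Zheng [3] recently showed that the model can be dispensed with when the delay is a known constant. Their cooperative filter has regret $O(\log^3N)$ against the optimal model-based predictor.

In both settings the receiver knows when each measurement was taken. This presupposes a shared clock or a known latency, which sensors owned by different parties often lack. We remove this knowledge. Consider
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad y^{\rm e}_k=C^{\rm e}x_k+v^{\rm e}_k, \tag{1}$$
with $x_k\in\mathbb R^n$, local output $y_k\in\mathbb R^m$ and external output $y_k^{\rm e}\in\mathbb R^{\tilde m}$. The agent sees every $y_k$. A packet arriving at time $k$ contains the vector $y^{\rm e}_{k-d}$ and nothing else, and $d$ may change from packet to packet. *How well can the agent compete with a Kalman predictor that is told the model and every delay?*

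A packet can be dated by its value, unless two recent external outputs nearly coincide. We show that the price of missing stamps has the same order as the expected number of these near-coincidences. Marginal stability is usually an obstacle in regret analysis. Here it helps, because growing modes pull nearby outputs apart.

### 1.1 Our contributions

All results concern expected regret under Assumption 1 below. The lower bounds also require the external sensor to be useful (Assumption 2). We define an integer $\gamma\ge0$ from $(A,C^{\rm e},D)$ and put $G(N)=\sum_{k=1}^Nk^{-\gamma/2}$.

- **The exact order of the price of missing stamps.** For a known model and delays at most $D$, the minimax regret is $\Theta(G(N))$ (Theorem 1). For a constant-velocity target observed in position, this is $\sqrt N$ on a line, $\log N$ in the plane, and bounded in space, as in Pólya's recurrence theorem. The upper bound holds even if the network sees all the noise in advance.

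- **The same rates without a model, up to an additive term.** A model-free predictor has regret $O(G(N)+\log^2N)$ (Theorem 2), which is the optimal order when $\gamma\le1$. Its running time is polynomial in $N$, with an exponent that depends on the dimensions.

- **A fast self-synchronizing filter.** A second model-free algorithm takes polylogarithmic time per step. If the schedule is fixed, its silences are polylogarithmically short, and its delay changes $S$ times, then the regret is at most $\operatorname{polylog}(N)(1+G(S))$ (Theorem 3). The algorithm does not know $S$, and $\Omega(G(S))$ is unavoidable.

- **Unbounded delays.** For fixed schedules with at most one packet per step, a similar count determines the minimax regret up to polylogarithmic factors (Theorem 4). For rotation by the golden angle, the rate jumps from $\log N$ to $N^{2/3}$ when the delay bound is removed.

### 1.2 Related works

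- **Filtering with uncertain delays.** Optimal filters for stamped packets are developed in [1, 2]. For unstamped packets and known dynamics, Julier and Uhlmann [4] obtain consistent covariance estimates, and particle filters have been used for random delays [5]. See [6] for a review that includes temporal calibration. The task resembles data association, where mismatches among nearby Gaussian points are counted in [7]. To our knowledge, no earlier work determines the cumulative loss relative to the stamped Kalman filter, even for a known model.

- **Model-free online prediction.** Regret against the Kalman filter of a marginally stable system is bounded in [8, 9]. Recent work treats state estimation [10] and nonstochastic noise [11]. The closest result is [3], which gives a high-probability bound for a known constant delay and no losses. That is the case $S=0$ here. In that case Theorem 3 does not need to know the delay, but its power of $\log N$ is larger.

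### 1.3 Notations

The letter $c$ denotes a positive constant that depends only on the system, and on $D$ when $D$ is finite. It may change from line to line, and $N$ is assumed to exceed such a constant. We write $a\asymp b$ if $b/c\le a\le cb$, using the Loewner order for matrices. The symbol $\operatorname{polylog}$ stands for $c(\log N)^{c'}$, where $c'$ depends only on the dimensions. We write $\|v\|_V^2=v^{\mathsf T}Vv$ and set $y_s=0$ for $s<0$.

An event is *overwhelming* if it fails with probability at most $\exp(-\log^2N/c)$. An intersection of polynomially many such events is overwhelming.

## 2 Preliminaries

### 2.1 System model and local Kalman filter

**Assumption 1.** We have $\rho(A)\le1$, and $(A,C)$ is detectable. The noises are independent white Gaussian sequences with covariances $Q,R,R^{\rm e}\succ0$. Independently, $x_0\sim\mathcal N(0,P)$, where $P$ is the stabilizing solution of the local Riccati equation.

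The local Kalman predictor $\check x_k$ is therefore in steady state. Let $L$ be its gain and $F=A-LC$. Its error recursion gives, for $j\ge1$,
$$\operatorname{Cov}(y_{k+j}-C\check x_{k+j},\,y^{\rm e}_k)=CF^jPC^{{\rm e}\mathsf T}.\tag{2}$$

**Assumption 2.** $CF^jPC^{{\rm e}\mathsf T}\ne0$ for some $j\ge1$.

This says that $y^{\rm e}$ Granger-causes $y$. If it fails, the local innovation is independent of all past external data, so cooperation gains nothing. It holds whenever $C^{\rm e}=C$ and $y$ is not white noise, because $FPC^{\mathsf T}=LR$.

### 2.2 Schedules and regret

Fix $D\ge1$. A *schedule* is a list of distinct pairs $(k_j,d_j)$, with $1\le k_1\le k_2\le\dots$ and $0\le d_j\le\min(D,k_j)$. Packet $j$ arrives at time $k_j$ with value $y^{\rm e}_{k_j-d_j}$. Its *stamp* $k_j-d_j$ is hidden.

Let $S$ be the number of indices with $d_j\ne d_{j-1}$. Let $W$ be the least integer such that any $W$ consecutive rounds in $[1,N]$ contain an arrival. A schedule is *fixed* if it is deterministic. Random schedules independent of the noise reduce to fixed ones by conditioning.

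In round $k$, the agent uses $y_{0:k}$ and the packets received so far to output $\tilde y_{k+1}$. The benchmark $\hat y_{k+1}$ is the output of the Kalman recursion on the same data, with the true model and stamps. The regret is
$$\mathcal R_N=\sum_{k=1}^N\big(\|y_{k+1}-\tilde y_{k+1}\|^2-\|y_{k+1}-\hat y_{k+1}\|^2\big).$$
For a fixed schedule, $\hat y_{k+1}$ is a conditional mean. The $k$-th term then has expectation $\mathbb E\|\tilde y_{k+1}-\hat y_{k+1}\|^2$.

### 2.3 The separation exponent

Let $\Pi$ be the spectral projector of $A$ for its eigenvalues on the unit circle. Let $q(z)=\prod(z-\lambda)$, taken over the distinct such eigenvalues. Put $U_j=q(A)^j\Pi$ and $M_\delta=C^{\rm e}(A^\delta-I)$, and define
$$\gamma_\delta=\operatorname{rank}(M_\delta U_0)+2\sum_{j=1}^{n-1}\operatorname{rank}(M_\delta U_j),\qquad \gamma=\min_{1\le\delta\le D}\gamma_\delta .$$

| $\gamma$ | $0$ | $1$ | $2$ | $\ge3$ |
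|---|---|---|---|---|
| order of $G(N)$ | $N$ | $\sqrt N$ | $\log N$ | $1$ |

**Example 1.** Stable systems, random walks and primitive consensus systems have $M_\delta\Pi=0$, so $\gamma=0$. Now let both sensors measure position. A constant-velocity target in $\mathbb R^\nu$ has $M_\delta=[\,0\ \ \delta I\,]$, so $\gamma=\nu$. A constant-acceleration target on a line has $\gamma=3$.

### 2.4 Three basic lemmas

The proofs are in Appendix A. Let $\Gamma_k=\operatorname{Cov}(x_k)$ and $\Gamma^0_k=\sum_{i<k}A^iQA^{i\mathsf T}$. For $1\le\delta\le k$, define
$$g(k,\delta)=\det\big(I+\operatorname{Cov}(y^{\rm e}_k-y^{\rm e}_{k-\delta})\big)^{-1/2}.$$
By (1),
$$\operatorname{Cov}(y^{\rm e}_k-y^{\rm e}_{k-\delta})=M_\delta\Gamma_{k-\delta}M_\delta^{\mathsf T}+C^{\rm e}\Gamma^0_\delta C^{{\rm e}\mathsf T}+2R^{\rm e}.\tag{3}$$

**Lemma 1 (growth).** For $k\ge1$,
$$\Gamma_{k-1}\asymp\Gamma^0_k\asymp I+\sum_{j=0}^{n-1}k^{2j+1}U_jU_j^{\mathsf T}.$$
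For each fixed $\delta$, we have $g(k,\delta)\asymp k^{-\gamma_\delta/2}$.

**Lemma 2 (small balls).** Let $(X,Z)$ be centered and jointly Gaussian, with $X\in\mathbb R^{\tilde m}$. Suppose the dimension and covariance of $Z$ are bounded by constants. Put $g=\det(I+\operatorname{Cov}X)^{-1/2}$. Then:

(a) $\mathbb P(\|X\|\le1)\ge g/c$, and $\mathbb P(\|X\|\le\tau)\le c\tau^{\tilde m}g$ for $\tau\ge1$.

(b) $\mathbb E\big[(1+\|Z\|)^2\,\mathbf 1\{\|X\|\le1+2\|Z\|\}\big]\le cg$.

A *record* assigns to some stamps $r$ a vector $z_r$, which may or may not equal $y^{\rm e}_r$. The Kalman recursion on a record processes every $y_r$ and treats each $z_r$ as if it were $y_r^{\rm e}$.

**Lemma 3 (forgetting).** There is $\rho_0\in(0,1)$ such that the following hold for all records.

(a) If the recursion starts from covariance $0$ or $P$, all later covariances lie between $Q$ and $P$. The gains are bounded, and a product of $j$ consecutive closed-loop matrices has norm at most $c\rho_0^j$.

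(b) Suppose two records agree on the stamps in $(s,t]$. Let $a_{-1}\ge\|x_0\|$, and let $a_r$ bound $\|w_r\|$, $\|v_r\|$ and, where defined in either record, $\|z_r-C^{\rm e}x_r\|$. Put $\bar a_r=\sum_{j=-1}^r\rho_0^{r-j}a_j$. The two predictions $f^1,f^2$ of $y_{t+1}$ satisfy
$$\|y_{t+1}-f^i\|\le c\,\bar a_{t+1},\qquad\|f^1-f^2\|\le c\rho_0^{t-s}\sum_{r=s}^t\bar a_r .$$

## 3 Minimax regret without time stamps

**Theorem 1.** Suppose Assumption 1 holds and delays are at most $D$.

1. A model-based predictor has $\mathbb E\mathcal R_N\le c\,G(N)$ for every schedule, including schedules chosen as a function of all the noise.
2. Suppose Assumption 2 also holds, and let $1\le S\le N$. Every predictor, even one that knows the model, has $\mathbb E\mathcal R_N\ge G(S)/c$ on some fixed schedule with at most $S$ delay changes and $W\le c$.

Under both assumptions, the minimax regret for a known model is therefore $\Theta(G(N))$.

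### 3.1 Proof of the upper bound

We use nearest-neighbor association. Let $\mu_s=C^{\rm e}\check x_s$ and $u_s=y^{\rm e}_s-\mu_s$. The covariance of $u_s$ is constant. For later use, we allow any centers $\mu'_s$ with $\|\mu_s'-\mu_s\|\le1/2$.

Give a packet $z$ arriving at time $k$ the stamp $r\in[\max(0,k-D),k]$ that minimizes $\|z-\mu'_r\|$. Keep the first packet assigned to each stamp. In each round, run the Kalman recursion on the current record.

If the true stamp is $s$ and the assigned stamp is $r$, then $\|z-\mu_r'\|\le\|z-\mu'_s\|$. Hence
$$\|y^{\rm e}_s-y^{\rm e}_r\|\le1+\|u_s\|+\|u_r\|.\tag{4}$$
Lemma 3(b) thus applies to this record and the true one, with $a_{-1}=\|x_0\|$ and
$$a_r=1+\|w_r\|+\|v_r\|+\|v^{\rm e}_r\|+2\sum_{s\ge0,\ |s-r|\le D}\|u_s\|.$$

Let $E_k$ be the event that (4) holds for some distinct stamps $s,r\in[k-D,k]$. Outside $E_k$, every packet arriving at time $k$ is stamped correctly. If $k$ is the last time up to $t$ at which $E_k$ occurs, the two records agree on $(k,t]$. If there is no such time, they agree everywhere. So the regret in round $t$ is at most
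$$c\sum_{k\le t}\mathbf 1_{E_k}\,\rho_0^{t-k}\,\bar a_{t+1}\sum_{r=k}^t\bar a_r.\tag{5}$$
This bound does not involve the schedule.

Apply Lemma 2(b) with $X=y_s^{\rm e}-y_r^{\rm e}$, letting $Z$ stack $u_s$, $u_r$ and the vectors that appear in $a_i$ and $a_j$. With Lemma 1, this gives
$$\mathbb E[\mathbf 1_{E_k}a_ia_j]\le ck^{-\gamma/2}\qquad\text{for all }i,j.$$
The expectation of (5) is therefore at most $c\sum_{k\le t}(t-k+1)\rho_0^{t-k}k^{-\gamma/2}$. Summing over $t$ proves part 1. ∎

### 3.2 Proof of the lower bound

The next result is uniform in $\delta$, which we need in Section 5.

**Proposition 1.** Under Assumptions 1 and 2, there are constants $\ell,c$, depending only on the system, with the following property. Let $\delta\ge1$, and let $\mathcal K\subset[\delta,N-\ell]$ have pairwise distances at least $\ell$ and different from $\delta$. At each $k\in\mathcal K$, deliver one packet whose delay is $0$ or $\delta$ according to an independent fair coin. Then every predictor has expected regret at least $\frac1c\sum_{k\in\mathcal K}g(k,\delta)$ over the rounds in $\bigcup_{k\in\mathcal K}[k,k+\ell)$.

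*Proof.* **Step 1: the age of a packet affects its gain.** By (2), the gain applied to a single packet of age $i$ is
$$K_i=CF^{i+1}PC^{{\rm e}\mathsf T}\operatorname{Cov}(y^{\rm e}_s\mid y_{0:s+i})^{-1},$$
which does not depend on $s$. This sequence tends to zero and is not identically zero, so it has no period. Hence there are $c_0>0$ and $i_{\max}$ such that, for each $\delta$, some $i\le i_{\max}$ satisfies $\|K_i-K_{i+\delta}\|\ge c_0$. Indeed, for all large $\delta$ we can take the first $i$ with $K_i\neq0$, and only finitely many $\delta$ remain. We fix such an $i$ and take $\ell>i_{\max}$.

**Step 2: earlier packets do not remove this effect.** Fix $k\in\mathcal K$ and $t=k+i$. Condition on the earlier coins. Let $\mathcal A$ be generated by $y_{0:t}$ and the earlier packets.

For $d\in\{0,\delta\}$, the stamp $k-d$ has not been delivered before. So the law of $y^{\rm e}_{k-d}$ given $\mathcal A$ has a Gaussian density $p_d$, with mean $\nu_d$ and covariance between $R^{\rm e}$ and $cI$. If the packet $z$ has delay $d$, the benchmark is
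$$f_d(z)=\mathbb E[y_{t+1}\mid\mathcal A]+K'_d(z-\nu_d)$$
for a deterministic gain $K_d'$.

As in (2), the conditional covariance of $y_{t+1}$ and $y^{\rm e}_{k-d}$ is $C\Phi P'C^{{\rm e}\mathsf T}$. Here $P'$ is the prediction covariance at time $k-d$ of the filter for $\mathcal A$, and $\Phi$ is a product of $i+d+1$ of its closed-loop matrices. By Lemma 3(a), there is a constant $d_0\ge1$ such that $K_d'$ and $K_{i+d}$ both have norm at most $c_0/8$ for $d\ge d_0$.

Now let $d<d_0$. All earlier stamps are at most $k-\ell$, so $P'\to P$ uniformly as $\ell\to\infty$. The gain $K'_d$ is a continuous function of $P'$ that equals $K_{i+d}$ at $P$. For a large constant $\ell$, we therefore have $\|K'_d-K_{i+d}\|\le c_0/4$ in every case. Thus $\|K_0'-K_\delta'\|\ge c_0/2$.

**Step 3: the two delays are confused with probability of order $g(k,\delta)$.** The predictor does not see the coin. Given $\mathcal A$, its expected regret in round $t$ is
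$$\frac12\sum_{d\in\{0,\delta\}}\int p_d\,\|\tilde y_{t+1}(z)-f_d(z)\|^2dz\ \ge\ \frac14\int\min(p_0,p_\delta)\,\|f_0-f_\delta\|^2dz .$$
If $\|\nu_0-\nu_\delta\|\le1$, both densities exceed $1/c$ on the unit ball about $\nu_0$. The map $f_0-f_\delta$ is affine with linear part $K'_0-K'_\delta$, so the last integral is then at least $1/c$.

Finally, $\nu_0-\nu_\delta=\mathbb E[y_k^{\rm e}-y^{\rm e}_{k-\delta}\mid\mathcal A]$ is centered Gaussian with covariance at most (3). Lemma 2(a) gives $\mathbb P(\|\nu_0-\nu_\delta\|\le1)\ge g(k,\delta)/c$. ∎

To prove part 2 of Theorem 1, enlarge $\ell$ so that $\ell>D$, and choose $\delta\le D$ with $\gamma_\delta=\gamma$. Deliver a packet at every multiple of $\ell$. Toss coins for the first $\min(S,\lfloor N/\ell\rfloor-1)$ packets, and use delay $0$ afterwards. There are at most $S$ changes, and $W\le\ell$.

Every round has nonnegative expected regret. Proposition 1 and Lemma 1 thus give average regret at least $G(S)/c$, and some outcome of the coins attains this average. ∎

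## 4 Model-free cooperative filtering without time stamps

The algorithms below know $n$, $D$ and $N$. An upper bound on $n$ suffices, since unobserved stable states can be appended to (1).

### 4.1 Hints and aggregation

The outputs are unbounded, so we first build a rough model-free guess of $y_{k+1}$. Such guesses are called *hints* in [11]. The use of an annihilating polynomial of $A$ follows [8].

For $a=(1,a_1,\dots,a_n)$, write $(a*y)_s=\sum_{i=0}^na_iy_{s-i}$. In round $k$, choose $a$ with $\|a\|_1\le2^n$ to minimize $\max_{k-n<s\le k}\|(a*y)_s\|$. The hint is $h_{k+1}=-\sum_{i\ge1}a_iy_{k+1-i}$.

**Lemma 4.** $\mathbb P(\|y_{k+1}-h_{k+1}\|>u)\le ce^{-u^2/c}$ for all $k$ and $u\ge0$.

*Proof.* Let $\det(I-zA)=\sum\chi_iz^i$, so that $\|\chi\|_1\le2^n$. By the Cayley–Hamilton theorem, $\omega=\chi*y$ is a centered Gaussian sequence with bounded covariances. Since $\chi*(a*y)=a*\omega$,
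$$y_{k+1}-h_{k+1}=(a*y)_{k+1}=(a*\omega)_{k+1}-\sum_{i=1}^n\chi_i(a*y)_{k+1-i}.$$
The vector $\chi$ is feasible in the minimization. So the right side has norm at most $2^{n+1}\max_{k-n<s\le k+1}\|\omega_s\|$. ∎

We combine predictors by the specialist method of [12]. There are $J$ experts, each awake on an interval, and their outputs are projected onto the ball of radius $B$ about the hint. All weights start at $1$. We predict the weighted mean of the awake experts. We then multiply the weight of each awake expert by
$$\exp\big((\text{our loss}-\text{its loss})/(8B^2)\big).$$

**Lemma 5.** If $\|y_{k+1}-h_{k+1}\|\le B$ for all $k\le N$, our loss on the interval of any expert exceeds that expert's loss by at most $8B^2\log J$.

*Proof.* The function $f\mapsto\exp(-\|y-f\|^2/(8B^2))$ is concave on $\|y-f\|\le2B$. By Jensen's inequality, the total weight never increases. So no weight exceeds $J$. ∎

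The regret never exceeds $\sum_k(\|y_{k+1}-h_{k+1}\|+B)^2$. When $B\le\log N$, Lemma 4 and Cauchy–Schwarz show that an event of probability at most $N^{-4}$ contributes $O(1)$ to the expected regret. We discard such events below.

### 4.2 Removing the model at an additive cost

**Theorem 2.** Suppose Assumption 1 holds and delays are at most $D$. There is a system constant $b$ such that, for any radius $B$ with $b\sqrt{\log N}\le B\le\log N$, a model-free predictor has
$$\mathbb E\mathcal R_N\le c\,\big(G(N)+B^2\log N\big)$$
for every schedule, including noise-dependent ones. For fixed dimensions and $D$, it runs in time polynomial in $N$.

An upper bound on $b$, which is a noise level, gives the additive term $\log^2N$. The choice $B=\log N$ needs no such bound and gives $\log^3N$.

*Proof.* Consider all models $(A,C,C^{\rm e},Q,R,R^{\rm e},\operatorname{Cov}x_0)$ with positive definite covariances and entries in $N^{-\kappa}\mathbb Z\cap[-N,N]$. Each defines an expert that is always awake and runs the predictor of Section 3.1 with that model's Kalman recursions. Then $\log J\le c\log N$.

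Take the grid model nearest to the truth. Its centers, and its prediction on any record, have the form $\Sigma_1\Sigma_2^{-1}\cdot(\text{data})$. Here $\Sigma_1$ is a cross-covariance matrix and $\Sigma_2\succeq I/c$ is a covariance matrix, both of size $O(N)$.

We have $\|A^j\|\le cN^{n-1}$ for $j\le N+1$. Telescoping the matrix powers shows that, for $\kappa>n+1$, both matrices have norm at most $N^{c_n}$ and differ from their true values by at most $N^{c_n-\kappa}$. The exponent $c_n$ depends only on $n$.

With overwhelming probability, all outputs up to time $N+1$ have norm at most $N^n$. Choose $\kappa$ large in terms of $n$. On this event, the expert's centers are within $1/2$ of the true centers. On every record, its prediction is within $1/N$ of the true model's prediction.

Its regret in round $t$ is then at most (5) plus $c\bar a_{t+1}/N$. For large $b$, the hypothesis of Lemma 5 fails with probability at most $N^{-5}$. When it holds, projection does not increase the expert's loss. Lemma 5 and the bound on (5) in Section 3.1 finish the proof. ∎

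### 4.3 Design of a fast algorithm

The next algorithm learns to date packets without searching over models. Set $p=\lceil\log^2N\rceil$ and $B=\log N$. The *epochs* are the intervals $[T,2T)$ with $T$ a power of two. The *dyadic intervals* are $[i2^j,(i+1)2^j)\cap[1,N]$ with $i\ge1$ and $j\ge0$. Each lies within one epoch. Let $\phi_s=(y_{s-n+1},\dots,y_s)$.

**Algorithm 1 (self-synchronizing cooperative filter).**

1. **Candidates.** Before epoch $T$, cut $2np$ consecutive blocks of length $\ell=\lfloor T/(4np)\rfloor$ from $[T/2,T)$. The first packet in every second block is a *probe*. Form $p$ groups of $n$ consecutive probes. For each group, with arrival times $k_i$ and values $z_i$, and each guess $(d_i)\in\{0,\dots,D\}^n$, compute
$$\hat H=\Big(\sum_iz_i\phi_{k_i-d_i}^{\mathsf T}\Big)\Big(I+\sum_i\phi_{k_i-d_i}\phi_{k_i-d_i}^{\mathsf T}\Big)^{-1}.$$
A *candidate* is a pair $(\hat H,\tau)$, where $\tau\in\{1,2,4,\dots\}$ and $\tau\le N$. If a probe is missing, the epoch has no candidates.

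2. **Decoders.** A decoder consists of a candidate and an initial delay. Suppose $z$ arrives at time $k$. If exactly one $d\in\{0,\dots,D\}$ satisfies $\|z-\hat H\phi_{k-d}\|\le\tau$, the decoder assigns that delay. Otherwise it repeats its last assigned delay, or the initial one. We also include the $D+1$ *constant decoders*, each of which always assigns the same delay.

3. **Experts.** For each dyadic interval and each decoder of its epoch, start a fresh copy of the learner below and feed it the decoded packets. This expert is awake on that interval.

4. **Prediction.** Aggregate the experts as in Section 4.1.

Fitting many minimal samples, in the expectation that one is correct, is the idea of RANSAC [13]. Restarts on geometrically sized intervals follow [14].

**The learner.** Put
$$\psi_k=(y_{k-2p},\dots,y_k),\qquad\xi_k=(y_{k+1},y^{\rm e}_{k-p+1},\dots,y^{\rm e}_k).$$
Let $Y$ index the coordinates of $y_{k+1}$. Let $O=O_k$ index the external coordinates for which the learner holds a packet in round $k$, keeping the first packet for each stamp.

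The learner outputs the hint for its first $2p$ rounds. It splits later rounds by their residue modulo $2p+2$ and treats each class separately, as follows.

- For each scalar coordinate $a$, let $\hat\xi_{k,a}$ be the ridge prediction of $\xi_{k,a}$ from $\psi_k$. It is trained on the earlier rounds $j$ with $a\in Y\cup O_j$, and its Gram matrix is $V_{k,a}=I+\sum_j\psi_j\psi_j^{\mathsf T}$.
- Round $k$ is *regular* if $\|\psi_k\|_{V_{k,a}^{-1}}\le1$ for all $a\in Y\cup O_k$.
- Let $\hat\Sigma_{ab}$ be the average of $(\xi_{j,a}-\hat\xi_{j,a})(\xi_{j,b}-\hat\xi_{j,b})$ over earlier regular rounds with $a,b\in Y\cup O_j$, or zero if there are none. This is the usual available-case covariance estimate.

Before projection, the output is
$$\hat\xi_{k,Y}+\hat\Sigma_{YO}\hat\Sigma_{OO}^{\dagger}(\xi_{k,O}-\hat\xi_{k,O}).\tag{6}$$

### 4.4 Regret guarantee

**Theorem 3.** Suppose Assumption 1 holds. On every fixed schedule with delays at most $D$, Algorithm 1 satisfies
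$$\mathbb E\mathcal R_N\le\operatorname{polylog}\cdot\big(1+\min\{S,\ G(S)+W\}\big).$$
Each round uses $\operatorname{polylog}$ arithmetic operations and one convex program in $n$ variables.

The constant in the operation count is exponential in $n$. The proof rests on two lemmas, proved in Appendices B and C.

**Lemma 6 (synchronization).** There is a deterministic power of two $\tau_*\le\operatorname{polylog}$ such that the following is overwhelming. Every epoch with $T\ge cpW$ has a candidate matrix $\hat H$ with
$$\|y_s^{\rm e}-\hat H\phi_s\|\le\tau_*\qquad\text{for all }T-D\le s<2T.$$

**Lemma 7 (learning with true stamps).** The following is overwhelming. On every dyadic interval, the projected learner that starts there and receives the true stamps has regret at most $\operatorname{polylog}$ against $\hat y$.

**Proof of Theorem 3.** Work on the events of Lemmas 5–7. Each round has regret at most $4B^2$. If some decoder stamps every packet of a dyadic interval correctly, then Lemmas 5 and 7 bound the regret on that whole interval by $\operatorname{polylog}$. Any interval of rounds is a disjoint union of $O(\log N)$ dyadic intervals.

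Remove the at most $S$ rounds in which a delay change arrives. On each remaining interval, some constant decoder is correct. This gives the bound $\operatorname{polylog}\cdot(1+S)$.

For the other bound, the epochs excluded from Lemma 6 cost at most $\operatorname{polylog}\cdot W$. In later epochs, call round $k$ *ambiguous* if
$$\|y^{\rm e}_{k-d}-y^{\rm e}_{k-d'}\|\le2\tau_*\quad\text{for some distinct }d,d'\in\{0,\dots,D\}.$$
Call it *bad* if it is ambiguous and a delay change arrives in it. The change times are deterministic. So Lemmas 1 and 2(a) bound the expected number of bad rounds by $c\tau_*^{\tilde m}G(S)$.

Take a dyadic interval without bad rounds. Use the candidate $(\hat H,\tau_*)$ from Lemma 6, initialized with the delay of the interval's first packet. The true delay always passes the test. If another delay also passes, the round is ambiguous, so the delay has not changed. By induction, this decoder is correct on the whole interval.

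Splitting the epochs at the bad rounds and taking expectations gives $\operatorname{polylog}\cdot(1+G(S)+W)$.

Finally, $O((D+1)^{n+1}p\log^2N)$ experts are awake at a time, and each works with matrices of size $O(p)$. This gives the operation count. ∎

## 5 Unbounded delays

Now let a packet be arbitrarily old, as in a replay of recorded data. Define
$$G_\infty(N)=\sum_{k=1}^N\max_{1\le\delta\le k}g(k,\delta).$$

**Theorem 4.** Suppose Assumptions 1 and 2 hold. Consider fixed schedules with unrestricted delays and at most one packet per round. Every predictor has $\mathbb E\mathcal R_N\ge G_\infty(N)/(c\log N)$ on some such schedule. A model-free predictor has $\mathbb E\mathcal R_N\le\operatorname{polylog}\cdot G_\infty(N)$ on all of them.

*Proof.* **Lower bound.** Let $\bar g(T)=\max_{\delta\le T/2}g(T,\delta)$, and take $k\in[T,8T]$. For $\delta\le T/2$, Lemma 1 and (3) give $g(k,\delta)\asymp g(T,\delta)$ uniformly in $\delta$.

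For $\delta>T/2$, the covariance (3) is at least $C^{\rm e}\Gamma_TC^{{\rm e}\mathsf T}/c$. We also have $\operatorname{Cov}(y_T^{\rm e}-y_{T-1}^{\rm e})\preceq c(I+C^{\rm e}\Gamma_TC^{{\rm e}\mathsf T})$. So $g(k,\delta)\le cg(T,1)$ in this case.

It follows that $G_\infty(N)\le c\sum_TT\bar g(T)$, summed over powers of two with $2\ell\le T\le N/4$. Here $\ell$ is the constant of Proposition 1, and the finitely many earlier terms are absorbed in $c$.

Pick the largest summand and a $\delta$ attaining $\bar g(T)$. A greedy choice gives an admissible set $\mathcal K\subset[T,2T)$ with at least $T/(\ell+1)$ points. Proposition 1 gives the bound.

**Upper bound.** Use the centers $\mu'_r$ of Section 3.1, and put $\tau=\log N$. Give a packet $z$ arriving at time $k$ the stamp $r$ if $r$ is the only stamp in $[k-p,k]$ with $\|z-\mu_r'\|\le\tau$. Otherwise discard it. Predict by the Kalman recursion on the resulting record.

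With overwhelming probability, $x_0$, all noises and all $u_s$ up to time $N+1$ have norm at most $\tau-1$. Each recorded value is then within $2\tau$ of the value it stands for. So Lemma 3(b) applies with $a_r=c\tau$.

Call time $k$ bad if its packet has true stamp $s$ and $\|y^{\rm e}_s-y_r^{\rm e}\|\le2\tau$ for some $r\ne s$ in $[k-p,k]$. The stamp $s$ is deterministic and $\max(s,r)\in[k-p,k]$. By Lemma 2(a), the expected number of bad times is at most $\operatorname{polylog}\cdot G_\infty(N)$.

At any other time, a packet with delay at most $p$ is stamped correctly, and an older packet is discarded. So if $t>p$ and $(t-p,t]$ contains no bad time, our record agrees with the true one on $(t-p,t]$. Round $t$ then costs at most $1/N$. Every other round costs at most $\operatorname{polylog}$.

The grid argument of Theorem 2, with $B=\log N$, applies to this predictor and removes the model. ∎

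**Example 2.** Let $A$ be the planar rotation by $2\pi\alpha$ with $\alpha$ irrational, and let $C=C^{\rm e}=Q=R=R^{\rm e}=I$. For every finite $D$ we have $\gamma=2$, so the minimax regret for a known model is $\Theta(\log N)$.

Write $\langle x\rangle$ for the distance from $x$ to the nearest integer. By (3),
$$g(k,\delta)\asymp(\delta+k\langle\delta\alpha\rangle^2)^{-1}.$$
Dirichlet's theorem supplies $\delta\le k^{1/3}$ with $\langle\delta\alpha\rangle\le k^{-1/3}$. If $\alpha$ is badly approximable, as the golden ratio is, then $\langle\delta\alpha\rangle\ge1/(c\delta)$ for all $\delta$. Hence $\max_\delta g(k,\delta)\asymp k^{-1/3}$. With unbounded delays, the minimax regret is therefore $N^{2/3}$ up to polylogarithmic factors.

## 6 Conclusion

For a known model, bounded delays and a useful external sensor, the cost of missing time stamps has the order of the expected number of near-coincidences in the external stream. This order can be read off from the unit-circle modes. Not knowing the model adds at most a polylogarithmic term.

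Two gaps remain. For $\gamma\ge2$, we have not matched the additive $\log^2N$ in Theorem 2 by a lower bound. We also do not know whether the term $W$ in Theorem 3 can be removed while keeping polylogarithmic time per step.

## Appendix A. Proofs of the basic lemmas

**Proof of Lemma 1.** Since $Q\preceq P\preceq cQ$, we have $\Gamma_{k-1}\asymp\Gamma_k^0$. Also $a^{\mathsf T}\Gamma_k^0a\asymp\sum_{i<k}\|(A^{\mathsf T})^ia\|^2$.

Split $a$ into its stable component and its components $a_\lambda$ in the generalized eigenspaces of $A^{\mathsf T}$ with $|\lambda|=1$. These subspaces are invariant and form a direct sum, so their contributions add up to constant factors. The stable component contributes the order of its squared norm. For the others,
$$\lambda^{-i}(A^{\mathsf T})^ia_\lambda=\sum_{j<n}\binom ij\lambda^{-j}(A^{\mathsf T}-\lambda I)^ja_\lambda .$$

The Gram matrix of the functions $i\mapsto k^{-j-1/2}\binom ij$ on $\{0,\dots,k-1\}$ is positive definite for $k\ge n$. It converges to the Gram matrix of the functions $t^j/j!$ on $[0,1]$. So $a_\lambda$ contributes the order of $\sum_jk^{2j+1}\|(A^{\mathsf T}-\lambda I)^ja_\lambda\|^2$.

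On this eigenspace, $q(A^{\mathsf T})$ equals $A^{\mathsf T}-\lambda I$ times a commuting invertible operator. Summing over $\lambda$ proves the first claim for $k\ge n$. For $k<n$, all three matrices are of order $I$.

For fixed $\delta$, the matrix inside the determinant defining $g(k,\delta)$ is now comparable to $I+\sum_jk^{2j+1}\Pi_j$, where $\Pi_j$ projects orthogonally onto the range of $M_\delta U_j$. These ranges decrease with $j$. If their dimensions are $r_j$, with $r_n=0$, the exponent of $k$ in the determinant is
$$\sum_j(2j+1)(r_j-r_{j+1})=\gamma_\delta.\qquad\blacksquare$$

**Proof of Lemma 2.** For the lower bound, diagonalize $\operatorname{Cov}X$. A coordinate of variance $\sigma^2$ has modulus at most $\tilde m^{-1/2}$ with probability at least $(1+\sigma^2)^{-1/2}/c$.

For $0<\eta\le1/2$,
$$\mathbb Ee^{-\eta\|X\|^2}=\det(I+2\eta\operatorname{Cov}X)^{-1/2}\le(2\eta)^{-\tilde m/2}g .$$
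Taking $\eta=1/(2\tau^2)$ completes (a).

For (b), bound the indicator by $\exp(\eta(1+2\|Z\|)^2-\eta\|X\|^2)$. Reweighting the joint law by $e^{-\eta\|X\|^2}$ and normalizing gives a centered Gaussian law with smaller covariance. For a small constant $\eta$, the expectation of $(1+\|Z\|)^2e^{\eta(1+2\|Z\|)^2}$ under that law is bounded. ∎

**Proof of Lemma 3.** Part (a) adapts the Lyapunov argument in [3, Theorem 1]. The Riccati map is monotone, and an extra observation decreases it. Hence $Q\preceq P_r\preceq P$ after the first step, and the gains $L_r$ are bounded. With $\rho_0^2=1-\lambda_{\min}(Q)/(2\lambda_{\max}(P))$, the closed-loop matrices satisfy
$$F_rP_rF_r^{\mathsf T}\preceq P_{r+1}-Q\preceq\rho_0^2P_{r+1}.$$
Iterating proves (a). A start from covariance $0$ only adds one factor $A$.

For (b), let $m_r^1,m_r^2$ be the two state predictions. Unrolling the error recursion with (a) gives $\|x_{r+1}-m_{r+1}^i\|\le c\bar a_r$. This proves the first bound.

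For $s<r\le t$, both filters use the same observation matrix. The standard Riccati difference identity gives
$$P_{r+1}^1-P_{r+1}^2=F^1_r(P_r^1-P_r^2)F_r^{2\mathsf T}.$$
The gain is Lipschitz in the covariance on $[0,P]$, so $\|L_r^1-L_r^2\|\le c\rho_0^{r-s}$. Moreover,
$$m^1_{r+1}-m_{r+1}^2=F_r^1(m_r^1-m_r^2)+(L_r^1-L_r^2)\iota_r,$$
where the second filter's innovation $\iota_r$ has norm at most $c\bar a_r$. Unrolling from time $s+1$ proves the second bound. ∎

## Appendix B. Proof of Lemma 6

For $T\ge cpW$, the block length satisfies $\ell\ge\max(W,2D)$. So all probes exist. Their true stamps are deterministic, and consecutive ones differ by at least $\ell/2$.

**Step 1: a linear relation between the streams.** Write $\phi_s=\mathcal Ox_{s-n+1}+\zeta_s$, where $\mathcal O$ is the observability matrix and $\zeta_s$ has bounded covariance. Detectability gives $\ker\mathcal O\subset\ker\Pi$. Hence $C^{\rm e}A^{n-1}\Pi=H\mathcal O$ for some matrix $H$. Since $(I-\Pi)x_s$ has bounded covariance, so does $y_s^{\rm e}-H\phi_s$.

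With overwhelming probability, the vectors $\zeta_s$, $y_s^{\rm e}-H\phi_s$ and $X_s=\Gamma_{2T}^{-1/2}x_{s-n+1}$ all have norm at most $\log N$ for $n\le s\le2T$.

**Step 2: some group is well conditioned.** Let $s_1<\dots<s_n$ be the stamps in one group. Condition on the vectors $X_s$ of all earlier probes. By Lemma 1, $X_{s_i}$ is then Gaussian with covariance at least $(\ell/T)^{2n-1}I/c\succeq\varepsilon^2I$, where $\varepsilon=p^{-n}$.

Its distance from the span of $X_{s_1},\dots,X_{s_{i-1}}$ is thus below $\varepsilon/(2n)$ with probability at most $1/(2n)$. So, given the earlier groups,
$$|\det[X_{s_1},\dots,X_{s_n}]|\ge\Big(\frac{\varepsilon}{2n}\Big)^n$$
with probability at least $1/2$. All $p$ groups fail with probability at most $2^{-p}$.

**Step 3: extrapolation.** Take a successful group and the correct guess of its delays. Cramer's rule and Hadamard's inequality give $X_s=\sum_i\alpha_iX_{s_i}$ with $|\alpha_i|\le(2n\log N/\varepsilon)^n$. Hence $\phi_s=\sum_i\alpha_i\phi_{s_i}+\zeta'$ with $\|\zeta'\|\le\operatorname{polylog}$.

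For $V=I+\sum_i\phi_{s_i}\phi_{s_i}^{\mathsf T}$ we have $\|\phi_{s_i}\|_{V^{-1}}\le1$. Therefore $\|\phi_s\|_{V^{-1}}\le\operatorname{polylog}$. Finally,
$$\hat H-H=\Big(\sum_i(y^{\rm e}_{s_i}-H\phi_{s_i})\phi_{s_i}^{\mathsf T}-H\Big)V^{-1}.$$
It follows that
$$\|y_s^{\rm e}-\hat H\phi_s\|\le\log N+(n\log N+\|H\|)\|\phi_s\|_{V^{-1}}\le\operatorname{polylog}.\qquad\blacksquare$$

## Appendix C. Proof of Lemma 7

We use two results of [15, Theorem 1 and Lemma 11]. Let $\psi_j$ be predictable, let $\eta_j$ be adapted and conditionally $\sigma$-sub-Gaussian, and put $V_i=I+\sum_{j\le i}\psi_j\psi_j^{\mathsf T}$. With probability at least $1-\delta'$, for all $i$,
$$\Big\|\sum_{j\le i}\psi_j\eta_j\Big\|^2_{V_i^{-1}}\le2\sigma^2\log\frac{\sqrt{\det V_i}}{\delta'}.\tag{7}$$
Deterministically,
$$\sum_{j\le i}\min\big(1,\|\psi_j\|^2_{V_{j-1}^{-1}}\big)\le2\log\det V_i.\tag{8}$$

Fix a dyadic interval. All estimates below hold with overwhelming probability, so a union bound covers all intervals. After the first $2p$ rounds, the learner holds every delivered packet whose stamp lies in $(k-p,k]$. In particular, $O_k$ is deterministic.

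**Step 1: a regression model.** Let $\mathcal H_k$ be generated by $x_0$, all noises before time $k-2p$, and $\psi_k$. By Gaussianity and time invariance,
$$\xi_k=\Theta\psi_k+\Xi x_{k-2p}+\eta_k,$$
where $\eta_k\sim\mathcal N(0,\Sigma)$ is independent of $\mathcal H_k$, and $\Theta,\Xi,\Sigma$ do not depend on $k$. The measurement noises in $\xi_k$ are independent of $\mathcal H_k$ and of the states. So $\Sigma\succeq\sigma_0I$ for a constant $\sigma_0>0$.

To bound these matrices, run the local Kalman recursion from the known state $x_{k-2p}$ up to time $s=k-p+1$. By Lemma 3(a), its mean has a coefficient of norm at most $c\rho_0^p$ on $x_{k-2p}$ and bounded coefficients on the data. Its covariance is at most $P$.

Next condition on $y_{s:k}$. This involves only matrices of norm $\operatorname{poly}(p)$, because $\rho(A)\le1$ and the covariance being inverted is at least $\lambda_{\min}(R)I$. Hence
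$$\|\Theta\|,\|\Sigma\|\le\operatorname{polylog},\qquad\|\Xi\|\le\rho_0^p\operatorname{polylog}.$$
We may therefore assume $\|\Xi x_{k-2p}\|\le1/N$, $\|\eta_k\|\le\operatorname{polylog}$ and $\|\psi_k\|\le N^{n+1}$.

**Step 2: the benchmark.** Put
$$f_k^*=\mathbb E[y_{k+1}\mid\mathcal H_k,\xi_{k,O}]=\mathbb E[y_{k+1}\mid\mathcal H_k]+\Sigma_{YO}\Sigma_{OO}^{-1}\eta_{k,O}.$$
Let $\mathcal G$ be generated by $x_0$, all noises before time $s$, and the recent data $(y_{s:k},\xi_{k,O})$. By Lemma 3(a), $\mathbb E[y_{k+1}\mid\mathcal G]$ is a function of the recent data plus $C\Phi x_s$, where $\|\Phi\|\le c\rho_0^p$.

The $\sigma$-fields defining $f_k^*$ and $\hat y_{k+1}$ both contain the recent data and are contained in $\mathcal G$. By the tower property, $f_k^*-\hat y_{k+1}$ is a centered Gaussian vector with $L^2$ norm at most $c\rho_0^pN^n$. So we may assume $\|f_k^*-\hat y_{k+1}\|\le1/N$.

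**Step 3: the means.** Along one residue class, the $\sigma$-fields $\mathcal H_k$ increase, and all earlier $\eta_j$ are $\mathcal H_k$-measurable. Let $e_{k,a}=\hat\xi_{k,a}-\mathbb E[\xi_{k,a}\mid\mathcal H_k]$. The ridge formula, Step 1, and (7) with $\delta'=e^{-\log^2N}$ give
$$|e_{k,a}|\le\operatorname{polylog}\cdot\|\psi_k\|_{V_{k,a}^{-1}}+1/N .$$
Since $\log\det V_{k,a}\le\operatorname{polylog}$, inequality (8) shows that at most $\operatorname{polylog}$ rounds are irregular. It also gives
$$\sum_{k\text{ regular}}\ \sum_{a\in Y\cup O_k}e_{k,a}^2\le\operatorname{polylog}.\tag{9}$$

**Step 4: the covariances.** Let $\nu_{ab}$ be the number of rounds used in $\hat\Sigma_{ab}$. Whether round $j$ is used is $\mathcal H_j$-measurable, so the successively selected $\eta_j$ are independent with law $\mathcal N(0,\Sigma)$. Bernstein's inequality and a union bound over the count give
$$\Big|\sum_j(\eta_{j,a}\eta_{j,b}-\Sigma_{ab})\Big|\le\operatorname{polylog}\cdot\sqrt{\nu_{ab}}.$$
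The learner's residuals are $\eta_{j,a}-e_{j,a}$. By (9) and Cauchy–Schwarz,
$$|\hat\Sigma_{ab}-\Sigma_{ab}|\le\operatorname{polylog}/\sqrt{\max(1,\nu_{ab})}.$$

Let $\epsilon_k$ be the largest of these errors over $a,b\in Y\cup O_k$. A regular round increases each of the corresponding counts by one. Summing harmonic series gives $\sum_{k\text{ regular}}\epsilon_k^2\le\operatorname{polylog}$.

**Step 5: the predictions.** All but $\operatorname{polylog}$ rounds are regular and satisfy $\epsilon_k\dim\xi_k\le\sigma_0/2$. In these rounds $\hat\Sigma_{OO}\succeq\sigma_0I/2$. So (6) is within
$$\operatorname{polylog}\cdot\Big(\epsilon_k+\max_{a\in Y\cup O_k}|e_{k,a}|\Big)$$
of $f_k^*$.

The innovation $r_k=y_{k+1}-\hat y_{k+1}$ has bounded covariance. Together with Lemma 4, this shows that the projection ball contains $\hat y_{k+1}$. Projection therefore does not increase the distance to $\hat y_{k+1}$, and it caps that distance at $2B$.

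Let $\Delta_k$ be $\hat y_{k+1}$ minus the projected output. Summing over the residue classes gives $\sum_k\|\Delta_k\|^2\le\operatorname{polylog}$.

The regret on the interval is $\sum_k(\|\Delta_k\|^2+2r_k^{\mathsf T}\Delta_k)$. The vector $r_k$ is Gaussian and independent of the benchmark's data in round $k$, and these data determine $\Delta_k$. So for a small constant $\lambda>0$, the process
$$\exp\Big(\lambda\sum_{j\le k}\big(2r_j^{\mathsf T}\Delta_j-\|\Delta_j\|^2\big)\Big)$$
is a supermartingale. By Markov's inequality, with overwhelming probability,
$$2\sum_kr_k^{\mathsf T}\Delta_k\le\sum_k\|\Delta_k\|^2+c\log^2N.$$
The regret on the interval is therefore at most $\operatorname{polylog}$. ∎
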